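# A Short Proof of the Loss-Matching Guarantee for Dataset Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset distillation replaces a training set by a synthetic set that is meant to be equally useful for learning. For linear regression in $\mathbb R^d$, Gupta, Saket and Raghuveer proved that if the two sets have nearly equal losses on $\tilde O(d^2)$ Gaussian regressors, then they have nearly equal losses on every bounded linear regressor. We give a self-contained one-page proof of this theorem. It uses no nets, no Carbery–Wright inequality and no empirical process theory. The idea is that, once squared errors are replaced by absolute errors, the discrepancy that is hardest to detect is determined by fewer than half of the sampled regressors. The remaining ones then act as a fresh sample.

The proof needs only $\max\{(d+1)(d+2),\log_2(1/\delta)\}$ regressors for failure probability $\delta$, whatever the accuracy and the scale of the data. We also give short proofs of the two offline reinforcement learning guarantees of the same authors.

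## 1 Introduction

Large training sets are expensive to store and to train on repeatedly. Dataset distillation addresses this by optimizing a small synthetic set to stand in for the original. A particularly simple approach is *loss matching*: draw $k$ models at random, and look for a synthetic set on which each of them has about the same loss as on the training set.

Gupta, Saket and Raghuveer [1] justified this approach for linear regression. Their main theorem [1, Theorem 4.1] concerns features of norm at most $B$ and labels of size at most $b$, and uses
$$k=O\big(d^2\log(d(B+b)/\Delta)\log(1/\delta)\big)\tag{1}$$
Gaussian regressors. It says that, with probability $1-\delta$, a total squared loss difference of at most $\Delta k/O(d^2)$ on the sample forces a squared loss difference of at most $\Delta$ for every bounded linear regressor.

The difficulty is that the synthetic set is chosen after the regressors are drawn. One sample must therefore work for a continuum of datasets at once.

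**Our Contributions.** We handle this difficulty with a few lines of linear algebra.

**Supervised regression.** We reduce the continuum exactly to at most $2^k$ candidates, each independent of more than half of the sample. Markov's inequality and a union bound then prove the theorem, with (1) improved to $O(d^2+\log(1/\delta))$.

**Offline RL.** The guarantee of [1] for decomposable feature-maps follows as a corollary. For completeness we also prove their guarantee for general feature-maps by a direct covering argument. The supervised proof uses neither of these.

## 2 Previous Related Work

**Dataset Distillation.** The problem is due to Wang et al. [2], and matching against randomly sampled networks was proposed by Zhao and Bilen [3]. The proof in [1] first treats one regressor and one synthetic set, using a moment computation, the Carbery–Wright inequality [4] and a Chernoff bound. It then compresses the synthetic set to $d+1$ points, builds nets over regressors and over datasets, and bounds the errors caused by rounding to them. Our starting point, that the loss difference is a quadratic form, appears in [1, Appendix C].

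**Smallest singular values.** In matrix language the theorem is a lower bound on the smallest singular value of a matrix with independent rows. Together with moment comparison for Gaussian quadratic forms, the general theorems of Koltchinskii and Mendelson [5] or of Oliveira [6] also yield $k=O(d^2+\log(1/\delta))$. See [7] for the method of [5] applied to rank-one measurements. Our contribution is thus the proof, not the order of $k$.

Those theorems themselves contain the uniformity step. In [5] it rests on the bounded differences, symmetrization and contraction inequalities, with Paley–Zygmund supplying the pointwise estimate. In [6] it rests on a PAC-Bayesian inequality, Gaussian smoothing, truncation and Bennett's inequality. We need none of these.

**Sources of our argument.** Lemma B.2 is essentially a result of Späth and Watson [8] on orthogonal $\ell_1$ fitting (see also [9, Lemma 14]); we prove it in full. Taking a union bound over the subsamples that can determine a solution, and testing on the rest, is the sample compression idea of Littlestone and Warmuth [10]. Conditioning on the rows that define a normal vector is standard in random matrix theory [11], and [12] combines it with a union bound over square submatrices. Anti-concentration via characteristic functions is classical [13]. We have not seen these ideas combined to prove the present bound.

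## 3 Problem Definition

Throughout, $d\ge1$, $q:=d+1$ and $N:=q(q+1)/2$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The definitions below are those of [1].

**Supervised Learning Dataset Distillation.** A dataset $D$ is a nonempty finite list of points $w=(x,y)\in\mathbb R^d\times\mathbb R=\mathbb R^q$, and $\mathbb E_D$ denotes the average over $D$. For a regressor $h(w)=\theta^{\mathsf T}w$, put
$$L^{\rm err}_{\rm mse}(D,D',h):=\big(\mathbb E_D[h(w)^2]-\mathbb E_{D'}[h(w)^2]\big)^2 .$$
The class $\mathcal F$ consists of the regressors with $1\le\|\theta\|\le2$. The class $\mathcal F_0$ of predictors $x\mapsto v^{\mathsf T}x$ with $\|v\|\le1$ is embedded in $\mathcal F$ by $\theta=(v,-1)$, for which $\mathbb E_D[h(w)^2]$ is the mean squared error. A regressor drawn from the distribution $G$ has $\theta\sim\mathcal N(0,I_q/q)$.

**Offline RL Dataset Distillation.** Here a dataset is a nonempty finite list of tuples $(s,a,r,s')$ with reward $r\in[0,R_{\max}]$. We are given an action set $\mathcal A$, a discount $\gamma\in[0,1]$ and a feature-map $\phi(s,a)\in\mathbb R^d$ of norm at most $B$. For $\theta=(v,\lambda)\in\mathbb R^q$, put
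$$\rho_\theta:=v^{\mathsf T}\phi(s,a)-\lambda r-\gamma\max_{a'\in\mathcal A}v^{\mathsf T}\phi(s',a'),\qquad
L^{\rm err}_{\rm Bell}(D,D',\theta):=\big(\mathbb E_D[\rho_\theta^2]-\mathbb E_{D'}[\rho_\theta^2]\big)^2 .$$
The bounded linear action-value predictors correspond to $\mathcal Q_0:=\{(v,1):\|v\|\le1\}$.

## 4 Our Results

**Supervised Learning Dataset Distillation.** Let $C:=16\cdot11^8$; we have not optimized this constant.

**Theorem 4.1.** *Let $k\ge(d+1)(d+2)$ and let $g_1,\dots,g_k$ be iid from $G$. With probability at least $1-2^{-k}$, simultaneously for all datasets $D,D'$ and all $h\in\mathcal F$,*
$$L^{\rm err}_{\rm mse}(D,D',h)\le\frac{Cq^2}{k}\sum_{j=1}^kL^{\rm err}_{\rm mse}(D,D',g_j).\tag{2}$$
*In particular, let $\Delta,\delta>0$ and suppose also that $k\ge\log_2(1/\delta)$. With probability at least $1-\delta$, every $D_{\rm syn}$ with*
$$\sum_{j=1}^kL^{\rm err}_{\rm mse}(D_{\rm train},D_{\rm syn},g_j)\le\Delta':=\frac{\Delta k}{C(d+1)^2}$$
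*satisfies $L^{\rm err}_{\rm mse}(D_{\rm train},D_{\rm syn},h)\le\Delta$ for all $h\in\mathcal F$, and hence for all predictors in $\mathcal F_0$.*

**Offline RL Dataset Distillation.** The next statement recovers [1, Theorem 4.3].

**Theorem 4.2.** *Let $\Delta>0$, $\delta\in(0,1)$, $\nu:=\min\{1/2,\ \Delta/(B+R_{\max})^4\}$ and $n_0:=(384/\sqrt\nu)^q$. Let $\theta_1,\dots,\theta_k$ be iid $\mathcal N(0,I_q)$, where $k\ge2n_0\ln(n_0/\delta)$. With probability at least $1-\delta$, all $D,D'$ with $\sum_jL^{\rm err}_{\rm Bell}(D,D',\theta_j)\le\Delta/16$ satisfy $L^{\rm err}_{\rm Bell}(D,D',\theta)\le\Delta$ for every $\theta\in\mathcal Q_0$.*

**Offline RL with decomposable feature-map.** The last statement recovers [1, Theorem 4.4].

**Theorem 4.3.** *Suppose that $\phi(s,a)=\phi_1(s)+\phi_2(a)$ identically. Take $\Delta,\delta,k,\Delta'$ as in Theorem 4.1, and let $\theta_1,\dots,\theta_k$ be iid $\mathcal N(0,I_q/q)$. With probability at least $1-\delta$, the following holds for all $D,D'$ on which $(\phi_1(s),\phi_2(a),r,\phi_1(s'))$ has the same mean: if $\sum_jL^{\rm err}_{\rm Bell}(D,D',\theta_j)\le\Delta'$, then $L^{\rm err}_{\rm Bell}(D,D',\theta)\le\Delta$ for every $\theta\in\mathcal Q_0$.*

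**Discussion of Our Results.** Theorem 4.1 contains [1, Theorem 4.1] in full. The sampling distribution, the class $\mathcal F$ and the threshold $\Delta k/O(d^2)$ are the same. The required $k$ is within (1), whose logarithms are as usual read as at least $1$. No bound on the data is needed, and one draw serves all training sets and all $\Delta$.

Theorem 4.2 uses $(1/\nu)^{O(d)}\log(2/\delta)$ samples. It needs neither the pseudo-dimension nor the Lipschitz assumption on $\phi$ made in [1].

Like the theorems they recover, these results apply to any synthetic set with a small objective, however it is found. We do not use the separate assertion in [1] that the objective is convex in the synthetic points. That assertion fails for $d=1$, $D=\{(1,0)\}$ and $D'=\{(x,0)\}$, where the objective is almost surely a positive multiple of $(1-x^2)^2$.

**Organization of the Paper.** Section 5 explains the ideas. Appendix A records three textbook integrals, and Appendix B is the entire proof of Theorem 4.1. Appendices C and D treat offline RL.

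## 5 Overview of our Techniques

**Proof Outline of Theorem 4.1.** The datasets enter only through the difference $M$ of their second-moment matrices, which lies in a space of dimension $N$. By Cauchy–Schwarz it is enough to show, for standard Gaussian vectors $z_j$, that
$$S(M):=\sum_{j=1}^k|z_j^{\mathsf T}Mz_j|$$
is $\Omega(k)$ on the whole unit sphere of that space.

The function $S$ is piecewise linear, so its minimum on the sphere is attained at a corner, cut out by the vanishing of $N-1$ of its terms. There are at most $2^k$ ways to choose these terms. For each choice, the corner is independent of the other vectors $z_j$, of which there are more than $k/2$. Their contribution to $S$ is $\Omega(k)$ except with probability $4^{-k}$, which pays for the union bound.

**Proof Outline of Theorems 4.2 and 4.3.** The Bellman loss is positively homogeneous in $\theta$ and Lipschitz on the sphere. It is therefore controlled everywhere once the sampled directions are dense enough. For a decomposable feature-map, the maximum over actions cancels between the two datasets, as observed in [1], and Theorem 4.1 applies.

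## 6 Conclusions

The loss-matching guarantee of [1] follows from one Gaussian estimate, one fact about sums of absolute values, and a union bound. The argument relies on the loss difference being linear in a finite-dimensional parameter. It therefore does not address neural networks, or whether polynomially many samples suffice for general Bellman losses.

## References

[1] A. Gupta, R. Saket, A. Raghuveer. Algorithmic guarantees for distilling supervised and offline RL datasets. arXiv:2512.00536, 2025.

[2] T. Wang, J.-Y. Zhu, A. Torralba, A. A. Efros. Dataset distillation. arXiv:1811.10959, 2018.

[3] B. Zhao, H. Bilen. Dataset condensation with distribution matching. WACV, 2023.

[4] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett. 8, 2001.

[5] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. IMRN, 2015. arXiv:1312.3580.

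[6] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.

[7] M. Kabanava, R. Kueng, H. Rauhut, U. Terstiege. Stable low-rank matrix recovery via null space properties. arXiv:1507.07184, 2015.

[8] H. Späth, G. A. Watson. On orthogonal linear $\ell_1$ approximation. Numer. Math. 51, 1987.

[9] M. C. Tsakiris, R. Vidal. Hyperplane clustering via dual principal component pursuit. arXiv:1706.01604, 2017.

[10] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[11] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. Adv. Math. 218, 2008.

[12] X. Yang, S. Wen, Y. Shmalo. Extreme least singular values of random row submatrices with bounded-density subgaussian entries. arXiv:2608.07410, 2026.

[13] C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. Z. Wahrsch. Verw. Gebiete 5, 1966.

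[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Preliminaries for Appendix

We use the characteristic functions of the $\chi^2_1$ and Cauchy distributions, and one moment of the latter. For $\xi\sim\mathcal N(0,1)$, a random variable $\tau$ with density $1/(\pi(1+\tau^2))$, and real $u$,
$$\big|\mathbb E\,e^{iu\xi^2}\big|=(1+4u^2)^{-1/4},\qquad \mathbb E\,e^{iu\tau}=e^{-|u|},\qquad \mathbb E\,|\tau|^{-1/2}=\frac4\pi\int_0^\infty\frac{dy}{1+y^4}=\sqrt2.\tag{3}$$

## B Proof of Theorem 4.1

Let $V$ be the $N$-dimensional Euclidean space of symmetric $q\times q$ matrices with the Frobenius inner product.

### B.1 Bound for a fixed matrix

**Lemma B.1.** *If $M\in V$, $\|M\|=1$, $z\sim\mathcal N(0,I_q)$ and $t>0$, then $\mathbb E\,e^{-t|z^{\mathsf T}Mz|}\le t^{-1/2}$.*

*Proof.* By rotation invariance, $Y:=z^{\mathsf T}Mz$ is distributed as $\sum_l\mu_l\xi_l^2$. Here the $\xi_l$ are iid $\mathcal N(0,1)$ and the eigenvalues $\mu_l$ of $M$ satisfy $\sum_l\mu_l^2=1$. By (3), for $u\neq0$,
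$$|\mathbb E\,e^{iuY}|=\prod_l(1+4u^2\mu_l^2)^{-1/4}\le\Big(4u^2\sum_l\mu_l^2\Big)^{-1/4}=|2u|^{-1/2}.$$
Take $\tau$ independent of $Y$. Then (3) and Fubini's theorem give
$$\mathbb E\,e^{-t|Y|}=\mathbb E_\tau\mathbb E_Y\,e^{it\tau Y}\le\mathbb E\,|2t\tau|^{-1/2}=t^{-1/2}.\qquad\blacksquare$$

### B.2 Reduction to finitely many matrices

**Lemma B.2.** *Let $\ell_1,\dots,\ell_k$ be linear functionals on $V$, where $k\ge N$, and put $S(M):=\sum_j|\ell_j(M)|$. For each $I\subseteq[k]$ of size $N-1$, let $M_I$ be any unit vector of $V$ with $\ell_j(M_I)=0$ for all $j\in I$. Then*
$$\min_{\|M\|=1}S(M)=\min_IS(M_I).$$

*Proof.* Let $M$ minimize $S$ on the unit sphere, and let $Z:=\{j:\ell_j(M)=0\}$. The functionals indexed by $Z$ vanish at $M$, so their rank is at most $N-1$. Choose $I$ of size $N-1$ containing the indices of a basis among them. Then $\ell_j(M_I)=0$ for all $j\in Z$. If $S(M)=0$, then $Z=[k]$ and $S(M_I)=0$, as required.

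Otherwise put $W:=M_I-\langle M_I,M\rangle M$, which is orthogonal to $M$. For small $\eta>0$, the numbers $\ell_j(M\pm\eta W)$ vanish when $j\in Z$ and have the sign of $\ell_j(M)$ when $j\notin Z$. Hence
$$2S(M)=S(M+\eta W)+S(M-\eta W)\ge2S(M)\sqrt{1+\eta^2\|W\|^2},$$
where the inequality uses the minimality of $M$ and the homogeneity of $S$. So $W=0$, which means $M_I=\pm M$. $\blacksquare$

### B.3 Union bound and completing the proof

Write $g_j(w)=z_j^{\mathsf T}w/\sqrt q$ with $z_j$ iid $\mathcal N(0,I_q)$, and let $\ell_j(M):=z_j^{\mathsf T}Mz_j$. For each $I$ of size $N-1$, the equations $\ell_j(M)=0$, $j\in I$, have a unit solution because $\dim V=N$. Choose one, $M_I$, by a fixed rule such as Gaussian elimination, so that it is a measurable function of $(z_j)_{j\in I}$ alone.

Fix $I$ and set $t:=11^4$. Since $k\ge2N$, more than $k/2$ indices lie outside $I$. Conditioning on $(z_j)_{j\in I}$ and applying Lemma B.1 to each of the other, independent, vectors gives
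$$\mathbb E\,e^{-tS(M_I)}\le t^{-(k-N+1)/2}\le t^{-k/4}=11^{-k}.\tag{4}$$
By Markov's inequality, $\Pr[S(M_I)\le k/t]\le(e/11)^k\le4^{-k}$. There are at most $2^k$ sets $I$, so with probability at least $1-2^{-k}$ every $S(M_I)$ exceeds $k/t$. On this event, Lemma B.2 and homogeneity give
$$S(M)\ge\frac kt\,\|M\|\qquad\text{for all }M\in V.\tag{5}$$

Now let $D,D'$ be any datasets and put $M:=\mathbb E_D[ww^{\mathsf T}]-\mathbb E_{D'}[ww^{\mathsf T}]\in V$. Every regressor $h(w)=\theta^{\mathsf T}w$ has $L^{\rm err}_{\rm mse}(D,D',h)=(\theta^{\mathsf T}M\theta)^2$, which is at most $16\|M\|^2$ when $h\in\mathcal F$. By Cauchy–Schwarz and (5), for every $h\in\mathcal F$,
$$\sum_{j=1}^kL^{\rm err}_{\rm mse}(D,D',g_j)=\frac1{q^2}\sum_{j=1}^k\ell_j(M)^2\ \ge\ \frac{S(M)^2}{q^2k}\ \ge\ \frac{k\|M\|^2}{q^2t^2}\ \ge\ \frac{k}{16t^2q^2}\,L^{\rm err}_{\rm mse}(D,D',h).$$
This is (2), since $C=16t^2$. The second assertion of the theorem follows because $2^{-k}\le\delta$. $\blacksquare$

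## C Proof of Theorem 4.2

Put $K:=2(B+R_{\max})$ and $\eta:=\sqrt\nu/128$, so that $8K^2\eta\le\sqrt\Delta/4$.

The unit sphere of $\mathbb R^q$ is covered by at most $(3/\eta)^q=n_0$ caps of Euclidean radius $\eta$ centered on it [14, Corollary 4.2.13]. These caps are congruent, so each has normalized measure at least $1/n_0$. The direction of $\theta_j$ is uniform and independent of its norm, and $\Pr[\|\theta_j\|\ge1]\ge e^{-1/2}>1/2$ because $q\ge2$. Hence, except with probability $n_0e^{-k/(2n_0)}\le\delta$, every one of these caps contains the direction of some $\theta_j$ of norm at least $1$. Assume this event.

Let $D,D'$ satisfy the hypothesis, and put $\Psi(\theta):=\mathbb E_D[\rho_\theta^2]-\mathbb E_{D'}[\rho_\theta^2]$. Then $|\Psi(\theta_j)|\le\sqrt\Delta/4$ for all $j$, and $\Psi(c\theta)=c^2\Psi(\theta)$ for $c>0$. Also $|\rho_\theta|\le K\|\theta\|$ and $|\rho_\theta-\rho_{\theta'}|\le K\|\theta-\theta'\|$, so $\Psi$ is $4K^2$-Lipschitz on the unit sphere.

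Any unit vector $u$ is within $2\eta$ of some $\theta_j/\|\theta_j\|$ with $\|\theta_j\|\ge1$. Therefore
$$|\Psi(u)|\le|\Psi(\theta_j)|+8K^2\eta\le\sqrt\Delta/2.$$
Every $\theta\in\mathcal Q_0$ has $\|\theta\|^2\le2$, so $\Psi(\theta)^2\le\Delta$. $\blacksquare$

## D Proof of Theorem 4.3

We use the reduction of [1, Appendix E]. Map each tuple to the point $w:=(\phi_1(s)+\phi_2(a)-\gamma\phi_1(s'),\,-r)\in\mathbb R^q$. Then $\rho_\theta=\theta^{\mathsf T}w-\alpha$, where $\alpha:=\gamma\max_{a'\in\mathcal A}v^{\mathsf T}\phi_2(a')$ does not depend on the tuple. Hence
$$\mathbb E_D[\rho_\theta^2]=\mathbb E_D[(\theta^{\mathsf T}w)^2]-2\alpha\,\theta^{\mathsf T}\mathbb E_D[w]+\alpha^2 .$$
By the assumption on the means, the last two terms are the same for $D$ and $D'$. So $L^{\rm err}_{\rm Bell}(D,D',\theta)$ equals $L^{\rm err}_{\rm mse}$ of the two mapped datasets at the regressor $w\mapsto\theta^{\mathsf T}w$. The regressors given by the $\theta_j$ are iid from $G$, and those given by $\mathcal Q_0$ lie in $\mathcal F$. Theorem 4.1 now gives the claim. $\blacksquare$
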